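# Cost-Balanced Routing against an Adversary: Approximation Schemes for One Bounded Resource via Mean-Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Cost-Balanced Path Problem with level bounds asks for a route along which a resource, such as a battery charge, stays between two limits and ends near its initial value. This paper studies the version in which nodes may be revisited and an adversary resolves uncertain costs. This version is an energy game with lower and upper bounds, and it is EXPTIME-complete. We prove that, for one resource, approximating it is polynomial-time equivalent to solving mean-payoff games. Given an oracle for these games, we obtain two fully polynomial approximation schemes. The first, for positive arc lengths, reaches the destination within $1+\varepsilon$ times the optimal worst-case length and violates the limits by at most an $\varepsilon$ fraction of the capacity. The second approximates within $1+\varepsilon$ the least capacity needed to operate forever under a parity condition with a fixed number of priorities, and it respects the lower limit exactly. With a recently announced algorithm for mean-payoff games, both schemes run in quasi-polynomial time, even for an unbounded number of priorities. For two signed resources, approximation is coNP-hard.

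**Keywords:** cost-balanced paths; energy games; mean-payoff games; approximation schemes

## 1. Introduction

The Cost-Balanced Path Problem (*CBPP*) of Ambrosino and Cerrone [1] is posed on a directed graph with arc costs of both signs. It asks for an elementary path whose total cost is as close to zero as possible. Their extended model also bounds the running cost from both sides and limits the length of the path.

This paper considers that model under uncertainty. An instance of the Robust Cost-Balanced Routing Problem (*RCBRP*) consists of:

- a directed multigraph $G(N,A)$ with $n$ nodes, each owned by the *planner* or by the *adversary*;
- an integer cost $c_a$ for each arc $a$;
- a *window* $[l_v,u_v]\subseteq[0,B]$ with integer ends for each node $v$, where $B\ge1$ is an integer;
- an origin $o$ and an integer starting level $x_0\in[l_o,u_o]$.

Numbers are written in binary, and $L$ denotes the input size. A *configuration* $(v,x)$ is a node together with an integer level in its window. The owner of $v$ selects an arc $a$ leaving $v$, and the level becomes $x+c_a$. Both players see the whole history, and nodes may be revisited. A planner's strategy is *feasible* if every play consistent with it respects all the windows. Every node, except a destination, has an outgoing arc.

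Two tasks are considered.

- **Delivery.** There are a destination $d\ne o$ and positive integer lengths $\ell_a$. Every play must reach $d$, where it stops. The least worst-case length of a feasible delivering strategy is $OPT$, which is $\infty$ if there is none. The window $\{x_0\}$ at $d$ expresses perfect balance.
- **Perpetual operation.** Arcs have priorities $p_a\in\{1,\dots,\pi\}$, where $2\le\pi\le 2|A|$. Every play must be *even*, meaning that the largest priority seen infinitely often is even. This parity condition covers plain survival and recurrent visits to a depot.

For an electric vehicle, a road with several possible consumptions is an adversary node with parallel arcs. A bike station with an unknown surplus or deficit is modeled in the same way.

The usual approach to approximation, rounding the costs, fails here. A cycle with costs $K$ and $1-K$ gains one unit per lap, and a solution may need $K$ laps even if the windows are relaxed. Rounding can erase or reverse that gain.

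The contributions are the following. The first three concern one resource and use an oracle for mean-payoff games (*MPG*), a problem in NP ∩ coNP.

(i) A scheme for delivery with length at most $(1+\varepsilon)OPT$ and window violations at most $\varepsilon B$, in time polynomial in $L$ and $1/\varepsilon$ (Theorem 1).

(ii) A scheme for perpetual operation that relaxes only the upper limits. It is fully polynomial for fixed $\pi$ and quasi-polynomial in general (Theorem 2).

(iii) A $(1+\varepsilon)$-approximation of the least sufficient capacity, within the same time bounds (Corollary 1).

(iv) Proofs that these approximation tasks are at least as hard as *MPG*, and that they become NP-hard for elementary paths and coNP-hard for two resources (Propositions 1–3).

Section 2 reviews earlier work. Section 3 contains the lower bounds and the two schemes. Section 4 derives their consequences, and Section 5 concludes.

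## 2. Literature Review

NP-hardness of the *CBPP* and a mixed-integer model are given in [1], and heuristics in [2]. For nonnegative consumptions with an upper limit, Hassin [3] gave fully polynomial approximation schemes. Dorfman et al. [4] treat signed consumptions for a battery that discards any surplus, so that a higher charge is never harmful.

The closest work is that of Bouyer et al. [5]. They showed that games with only a lower limit are equivalent to *MPG*, whereas games with both limits are EXPTIME-complete. Exact delivery is also EXPTIME-complete, as it contains the countdown games of [6]. Without an adversary it is PSPACE-complete [7], even on a single node [8]. Juhl et al. [9] treat the capacity as an unknown parameter, and Hélouët et al. [10] study reachability under several kinds of energy limits. The general exact method expands all $n(B+1)$ configurations.

The approximation results closest to ours rely on rounding. Chatterjee et al. [11] approximate energy games with one limit, under an assumption that keeps the relevant cycle means away from zero. McMahan and Zhu [12] handle almost-sure limits on running costs in time polynomial in the horizon, which here can be exponential in $L$. We know of no earlier approximation scheme for general games with both limits.

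Several ingredients below are borrowed. Switching among strategies that each control one linear function goes back to Blackwell [13], and it is used for multidimensional energy games in [14]. Geometrically increasing prices are standard in packing algorithms [15]. The encoding of priorities by small weights follows Chatterjee and Doyen [16]. The lifting procedure uses the progress measures of [17,18] with a black-box test, as in [19]. The folding map in Proposition 3 is familiar from neural networks [20].

The new step is to let the planner choose the rounding and to ask her to control the accumulated rounding error in only one direction at a time. Each such task is a game with one limit.

## 3. Problem Complexity and Approximation Schemes for *RCBRP*

In an *MPG*, two players move along a graph with integer weights. Either the maximizer has a positional strategy under which all reachable cycles are nonnegative, or the minimizer has one under which they are all negative [21]. The problem is to tell which. By symmetry, it is equivalent to distinguishing "all positive" from "all nonpositive".

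### 3.1. Problem Complexity

The *gap problem* with parameter $\varepsilon$ asks to distinguish instances in which the task can be done feasibly from instances in which it cannot be done even with window violations of $\varepsilon B$.

**Proposition 1.** *If routes must be elementary, the gap problem for delivery with $\varepsilon=1/2$ is NP-hard, even without an adversary.*

**Proof of Proposition 1.** It is NP-complete to decide whether a digraph has node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [22]. Give all its arcs cost $0$. Add an arc $(o,s_1)$ of cost $-1$ and an arc $(t_1,s_2)$ of cost $1$. Let $x_0=B=1$ and $d=t_2$, with window $\{1\}$ at $d$ and $[0,1]$ elsewhere. A path through the arc $(t_1,s_2)$ is feasible, and every other path misses the last window by $1$. □

This is the reason for allowing repeated nodes. Next, define the *capacity* $B^*$ of a perpetual instance as the least integer $B\ge\max\{1,x_0\}$ for which the task is feasible with all windows equal to $[0,B]$. It is $\infty$ if no such $B$ exists.

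**Proposition 2.** *MPG reduces in polynomial time to the gap problem for delivery with $\varepsilon=1/2$. It also reduces to deciding whether $B^*<\infty$, even if all priorities are $2$.*

**Proof of Proposition 2.** Take an *MPG* with $n$ nodes and absolute weights at most $C\ge1$, and put $x_0=K=nC$. The planner is the maximizer. Subdivide each arc by a planner node, placing the weight on the first half.

For delivery, join each new node to $d$ at cost $0$. Use the window $[7K,8K]$ at $d$ and $[0,8K]$ elsewhere. If the planner can make all cycles positive, the level stays nonnegative and eventually enters $[7K,8K]$, and she exits. Otherwise the adversary keeps the level at most $2K<7K-B/2$.

For the capacity, give each new node a loop of cost $-1$ instead. If the planner can make all cycles nonnegative, every segment of the original play has weight at least $-K$. By discarding any excess over $K$, she stays in $[0,2K]$. Otherwise the adversary drives the level to $-\infty$. □

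With two resources, costs lie in $\mathbb Z^2$ and windows are boxes in $[0,B]^2$.

**Proposition 3.** *With two resources, the gap problem is coNP-hard for delivery with $\varepsilon=1/5$, and for perpetual operation with any $\varepsilon$.*

**Proof of Proposition 3.** Take a CNF formula with $m$ variables. For $\theta\in\mathbb R^2$ define

$$f_0(\theta)=\theta_1,\qquad f_j(\theta)=|f_{j-1}(\theta)|-2^{m+1-j}\theta_2\quad(1\le j\le m).$$

Create adversary nodes $j^+$ and planner nodes $j^-$. For $j\ge1$, the node $j^\pm$ has arcs of cost $(0,\mp2^{m+1-j})$ to both $(j-1)^+$ and $(j-1)^-$. The node $0^\pm$ has one arc, of cost $(\pm1,0)$, to an end node. If the adversary maximizes and the planner minimizes the inner product of $\theta$ with the total cost, then $j^\pm$ has value $\pm f_j(\theta)$.

At the origin, the planner selects a clause. The adversary selects one of its literals and moves to $j^+$ if it is the $j$th variable, or to $j^-$ if it is its negation. These moves cost zero. Let $g(\theta)$ be the value of the origin. If $g(\theta)>0$, the signs of the $f_j(\theta)$ give a satisfying assignment.

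Conversely, let $s_1,\dots,s_m\in\{\pm1\}$ be a satisfying assignment, and put

$$s_0=1,\qquad \varphi_m=s_m,\qquad \varphi_{j-1}=s_{j-1}(\varphi_j+2^{m+1-j}).$$

By downward induction, $1\le s_j\varphi_j\le2^{m+1-j}-1$. For $\theta^*=(\varphi_0,1)$ we get $f_j(\theta^*)=\varphi_j$, and so $g(\theta^*)\ge1$.

Multiply all costs by $2^{m+1}$. Let the planner return from the end node to the origin with a cost of her choice among $(\pm1,0)$ and $(0,\pm1)$. One round then has value $2^{m+1}g(\theta)-\|\theta\|_\infty$. Let $W$ be the sum of the $1$-norms of all costs, and set

$$Z=10W^2,\qquad B=4Z,\qquad x_0=(3Z,3Z),\qquad z=(2Z,2Z).$$

All windows are $[0,B]^2$ and all priorities are $2$. For delivery, add a zero-cost arc from the origin to a destination with window $[0,2Z+W^2]^2$.

Suppose the formula is unsatisfiable. In a round that starts at level $x$, the planner plays optimally for $\theta=x-z$. The final level $x'$ satisfies

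$$\|x'-z\|_2^2\le\|x-z\|_2^2-2\|x-z\|_\infty+W^2 .$$

So the squared distance to $z$ drops by at least $W^2$ whenever $\|x-z\|_\infty\ge W^2$. The level therefore always stays within $\sqrt2Z+W<2Z$ of $z$. Moreover, some round starts with $\|x-z\|_\infty<W^2$. Both tasks are feasible.

Suppose the formula is satisfiable. The adversary can increase $\langle\theta^*,x\rangle$ by at least $1$ in every round, so an infinite play is unbounded. Since $\theta^*$ is positive, some coordinate is at least $3Z$ at each visit to the origin. This exceeds $2Z+W^2+B/5$. □

Hence the theorems below cannot extend to two signed resources unless NP = coNP.

### 3.2. Mathematical Model

We return to one resource and assume that $1/\varepsilon$ is an integer. Let $M$ be a positive integer, to be chosen later. After multiplying costs, limits and $x_0$ by $M$, we may assume $B=M\delta$ for a positive integer $\delta$.

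The *rounded game* has the set of positions

$$H=\{(v,i):\ v\in N,\ i\in\delta\mathbb Z,\ l_v-\delta<i\le u_v\},\qquad |H|\le q:=n(M+1).$$

A move from $(v,i)$ has two steps. The owner of $v$ selects an arc $a$ from $v$ to some $v'$. Then the planner selects $(v',i')\in H$ such that the *error*

$$e=i+c_a-i' \tag{1}$$

satisfies $|e|<\delta$. She loses if there is no such position.

When the rounded game is run alongside a real play, the *offset* is $r=x-i$, where $x$ is the real level. Each move adds $e$ to $r$, and

$$l_v-\delta+r<x\le u_v+r. \tag{2}$$

Thus it suffices to keep the offset small.

The *shadow* of a configuration $(v,x)$ is the position $(v,\delta\lfloor x/\delta\rfloor)$. The rounded game starts at the shadow $h_0$ of $(o,x_0)$.

**Lemma 1.** *If a play respects the windows, its shadows form a play of the rounded game. The errors of any consecutive moves of that play have a sum of absolute value less than $\delta$.*

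**Proof of Lemma 1.** Such a sum is the difference of two offsets, both in $[0,\delta)$. □

In particular, from the shadow of a configuration, the planner can *imitate* any feasible strategy from that configuration.

An *energy game with credit $K\ge 0$* is played on a finite graph with rational weights. The planner wins if all partial sums of the weights are at least $-K$.

**Fact 1** ([5]). *Deciding an energy game with a given credit reduces in polynomial time to MPG. If the planner wins, she has a positional winning strategy.*

Such a strategy is found by deleting her arcs one at a time while she still wins. Forbidden moves can be sent to a negative loop, and terminal positions can be given a zero loop.

A *controller* is a strategy whose description, memory and time per move are polynomial in $L$ and $1/\varepsilon$. It makes no oracle calls.

### 3.3. Approximation Scheme for Delivery

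**Theorem 1.** *There is a deterministic algorithm with an MPG oracle, running in time polynomial in $L$ and $1/\varepsilon$, with the following guarantee. Given a delivery instance with one resource and positive lengths, it either correctly reports $OPT=\infty$, or returns a controller under which every play reaches $d$, violates each window by at most $\varepsilon B$, and has length at most $(1+\varepsilon)OPT$.*

**Proof of Theorem 1.** Let $T(v,x)$ be the optimal worst-case length from a configuration $(v,x)$. When it is finite, an optimal strategy lowers $T$ by at least $\ell_a$ along every arc $a$ played. No configuration repeats, so $T\le n(B+1)\max_a\ell_a$.

We give a procedure that takes an integer $\Lambda\ge1$ and either certifies $OPT>\Lambda$ or returns a controller of length at most $(1+\varepsilon)\Lambda$. If it fails at the upper bound above, then $OPT=\infty$. Otherwise, bisection finds a successful $\Lambda$ such that $\Lambda=1$ or $\Lambda-1$ fails. Then $\Lambda\le OPT$, and the theorem follows.

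*Parameters.* Put

$$P=8q/\varepsilon,\qquad D=3+18/\varepsilon,\qquad \lambda_j=(1+1/D)^j,$$

and let $J$ be the least index with $\lambda_J>P$. Choose the least $M$ such that

$$(J+1)D+1\le\varepsilon M. \tag{3}$$

Since $J\le D\log_2P+1$, we have $M=O(\varepsilon^{-3}\log(2n/\varepsilon))$.

*The procedure.* A *timed position* is a pair $(h,t)$ with $h\in H$ and a budget $t\in\{0,\dots,P\}$. At the end of each move, the planner also selects a new budget $t'\le t$. The *delay* of the move is

$$\tau=\ell_aP/\Lambda-(t-t').$$

Positions at $d$ are terminal.

For a set $S$ of timed positions, let $\mathrm{Pre}(S)$ consist of the timed positions from which the following holds. For every sign $s\in\{\pm1\}$ and every $j\in\{0,\dots,J\}$, the planner has a strategy that keeps all later positions in $S$ and ensures, at all times,

$$\sum\bigl(\lambda_j\,s\,e/\delta-\tau\bigr)\ge-2\lambda_j. \tag{4}$$

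The strategy may depend on $s$ and $j$. Membership is therefore decided by $2(J+1)$ energy games. The operator $\mathrm{Pre}$ is monotone, and $\mathrm{Pre}(S)$ always contains the terminal positions.

Call $S$ *stable* if $S\subseteq\mathrm{Pre}(S)$. The largest stable subset of a set is obtained by iterating $S\leftarrow S\cap\mathrm{Pre}(S)$. Starting from $Y_0=\emptyset$, compute for $k=1,\dots,q$:

$$S_k=\text{the largest stable subset of }Y_{k-1},$$

$$Y_k=\{(h,t):\ (h,t')\in\mathrm{Pre}(S_k)\text{ for some }t'\le t\}.$$

By induction, the sets $Y_k$ increase with $k$. The procedure succeeds if $(h_0,P)\in Y_q$. It solves polynomially many energy games of polynomial size and stores their positional winning strategies.

*The procedure succeeds if $OPT\le\Lambda$.* Consider only configurations with $T\le\Lambda$. The *timed shadow* of such a configuration is its shadow with budget $\lceil TP/\Lambda\rceil$.

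Imitate the optimal strategy from any of these configurations, moving through timed shadows. The length traveled is at most the decrease of $T$, so the delays sum to at most $1$. By Lemma 1, the left side of (4) is at least $-\lambda_j-1\ge-2\lambda_j$ for all $s$ and $j$.

For a shadow $h$, let $T^*(h)$ be the least value of $T$ among its configurations. List these shadows as $h^1,h^2,\dots$ by nondecreasing $T^*$. We claim that

$$(h^k,t)\in Y_k\quad\text{whenever}\quad \lceil T^*(h^k)P/\Lambda\rceil\le t\le P .$$

Let $S$ be the set of timed shadows of the configurations with $T<T^*(h^k)$. Imitation shows that $S$ is stable, and the induction hypothesis gives $S\subseteq Y_{k-1}$. Hence $S\subseteq S_k$.

Now imitate the optimal strategy from a configuration that attains $T^*(h^k)$. Lengths are positive, so all later positions lie in $S$. The timed shadow of this configuration is therefore in $\mathrm{Pre}(S_k)$, which proves the claim. In particular, $(h_0,P)\in Y_q$.

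*The controller.* Suppose that $(h_0,P)\in Y_q$. The play is divided into *legs*, numbered $q,q-1,\dots$. Leg $k$ starts in $Y_k$ with $|r|\le\delta$. The controller first lowers the budget so that the position lies in $\mathrm{Pre}(S_k)$. For the whole leg, it fixes $s=1$ if the starting offset is negative and $s=-1$ otherwise. It monitors

$$y=-sr/\delta .$$

Initially $y\in[0,1]$, and each move changes $y$ by less than $1$.

A leg is divided into *phases*, each with a *mode* $j$. The first mode is $0$. In a phase of mode $j$, the controller follows the strategy for (4) and $S_k$ that belongs to $s$, $j$ and the first position of the phase. The phase ends in one of two ways.

- If $y>(j+1)D$, the phase is *ascending*, and the next mode is $j+1$.
- If $y<\max\{0,(j-1)D\}$, the phase is *descending*. For $j\ge2$, the next mode is $j-1$. For $j\le1$, the leg ends.

After the first move of leg $k$, all its positions lie in $S_k\subseteq\mathrm{Pre}(S_k)\cap Y_{k-1}$. At the end of a leg, $-1<y<0$. So the next phase or leg can always start, provided that the mode does not exceed $J$. Since $Y_0=\emptyset$, there are at most $q$ legs.

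*The windows.* A phase of mode $j$ starts with $|y-jD|\le1$. For any initial part of it, write $\Delta y$ for the change of $y$. Then (4) reads

$$\sum\tau\le\lambda_j(2-\Delta y). \tag{5}$$

An ascending phase has $\Delta y\ge D-1$, so its total delay is at most $-\lambda_j(D-3)$. It must therefore spend at least $\lambda_j(D-3)$ units of budget.

As $\lambda_J>P$, no phase of mode $J$ ascends. Hence the mode never exceeds $J$, and $|r|\le(J+1)D\delta$. By (2) and (3), every violation is at most $\varepsilon B$.

*The length.* Fix a finite initial part of a play. We bound the delay of its non-ascending phases, including a last unfinished one.

Each leg has one phase of mode $0$. In that phase $\Delta y\ge-2$, so by (5) its delay is at most $4$.

A non-ascending phase of mode $j\ge1$ has $\Delta y\ge-(D+2)$, so its delay is at most $\lambda_j(D+4)$. Pair it with the latest earlier ascending phase of mode $j-1$ in the same leg. This pairing is injective, because after a descent from mode $j$ a new ascent is needed to return to it. The total delay of a pair is at most

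$$\lambda_{j-1}\bigl[(1+1/D)(D+4)-(D-3)\bigr]=\lambda_{j-1}(8+4/D)\le9\lambda_{j-1}.$$

This is at most $9/(D-3)$ times the budget spent in the ascending phase of the pair.

Unpaired ascending phases have negative delay, and at most $P$ units of budget are spent in total. Therefore

$$\frac P\Lambda\sum\ell_a\le P+\sum\tau\le P+4q+\frac{9P}{D-3}=(1+\varepsilon)P .$$

Lengths are positive integers, so the play is finite. It can stop only at $d$. □

### 3.4. Extension to Perpetual Operation

For infinite plays there is no decreasing length, and the order of the legs must come from the priorities. Call a closed walk *even* if its largest priority is even. We use succinct progress measures in the following form.

**Fact 2** ([17]; see [18] for priorities on arcs). *For all $q,\pi\ge2$ there is a linearly ordered set $U(q,\pi)$ of size $q^{O(1)}\min\{2^{O(\pi)},q^{O(\log\pi)}\}$, with relations $\rhd_1,\dots,\rhd_\pi$. Its least element, successor function and relations are computable in time polynomial in $q$ and $\pi$. Call a map $\mu$ from the nodes of a graph to $U(q,\pi)$ a labeling if $\mu(v)\rhd_p\mu(v')$ for every arc $(v,v')$ of priority $p$. Then:*

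*(a) if $\alpha\rhd_p\beta$ and $\beta\ge\beta'$, then $\alpha\rhd_p\beta'$;*

*(b) in a graph that has a labeling, all closed walks are even;*

*(c) every graph with at most $q$ nodes and only even closed walks has a labeling.*

Put

$$Q=1+\max\{n(B+1),\,|H|(\pi+1)\},\qquad \rho(p)=\frac{(-1)^pQ^p}{2Q^{\pi+1}} .$$

A nonempty sum of fewer than $Q$ values of $\rho$ has absolute value below $1/2$. It is positive if its largest priority is even, and negative otherwise.

**Lemma 2.** *Consider a graph with $n'<Q$ nodes, a start node, integer arc weights $w$ and arc priorities.*

*(a) If all closed walks are even, then every walk has $\rho$-sum greater than $-1/2$.*

*(b) Let $K\ge0$ be an integer, and suppose that every walk from the start has $(w+\rho)$-sum at least $-K-1/2$. Then every such walk has $w$-sum at least $-\min\{K,\,n'\max|w|\}$. Moreover, every infinite walk from the start whose $w$-sums are bounded above is even.*

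**Proof of Lemma 2.** Erase simple cycles from a walk as they are formed. What remains is a simple path with the same first node. In (a), each erased cycle has positive $\rho$-sum, and the path has $\rho$-sum above $-1/2$.

In (b), each reachable simple cycle has nonnegative $(w+\rho)$-sum, since it can be repeated. By integrality, its $w$-sum is nonnegative. If that sum is zero, the cycle is even. The remaining path has $w$-sum above $-K-1$, and hence at least $-K$. It also has fewer than $n'$ arcs. This proves the lower bound.

If the $w$-sums of an infinite walk are bounded above, only finitely many erased cycles have positive $w$-sum. All later cycles are even. All but finitely many moves are eventually erased, so the largest priority seen infinitely often is the largest priority of one of these even cycles. □

**Theorem 2.** *There is a deterministic algorithm with an MPG oracle, running in time*

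$$(L/\varepsilon)^{O(1)}\min\{2^{O(\pi)},\,(L/\varepsilon)^{O(\log\pi)}\},$$

*with the following guarantee. Given a perpetual instance with one resource, it either correctly reports that the task is infeasible, or returns a controller under which every play is even and the level at each visited node $v$ lies in $[l_v,\,u_v+\varepsilon B]$.*

**Proof of Theorem 2.** Take $M=5/\varepsilon$.

*The test.* Let $h\in H$, $X\subseteq H\times\{1,\dots,\pi\}$ and $s\in\{\pm1\}$. Play the rounded game from $h$, recording the largest priority seen so far, which is initially $0$. After every move, the pair formed by the position and this record must lie in $X$. Give each move the weight $se+\rho(p_a)$.

We say that $h$ *passes with* $X$ if, for each sign $s$, the planner wins this energy game with credit $\delta+1/2$. Enlarging $X$ preserves passing.

*The algorithm.* Maintain a map $\mu:H\to U(q,\pi)\cup\{\top\}$, where $\top$ is a new largest element. Initially $\mu$ is minimal everywhere. Put

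$$X_\mu(h)=\{(h',p):\ \mu(h')\ne\top,\ \mu(h)\rhd_p\mu(h')\}.$$

While some $h$ with $\mu(h)\ne\top$ does not pass with $X_\mu(h)$, replace $\mu(h)$ by its successor. There are at most $q\,|U(q,\pi)|$ replacements.

Then solve the *opening game*. This is the rounded game from $h_0$, restricted to the positions with $\mu\ne\top$. A move along an arc $a$ from $v$ to $v'$ has weight $c_a+l_v-l_{v'}+\rho(p_a)$, and the credit is $x_0-l_o+1/2$. Report infeasibility if $\mu(h_0)=\top$ or if the planner loses this game. All weights have polynomial size, so the running time is as stated.

*Feasible instances are accepted.* The original task is a finite parity game on configurations. If the planner wins it, she has a positional winning strategy [23]. Let $\Gamma$ be the graph of the configurations reachable under that strategy. It has fewer than $Q$ nodes, and all its closed walks are even.

Form a graph $\Gamma^+$ on the same nodes. It has an arc of priority $p$ from $z$ to $z'$ whenever $\Gamma$ has a nonempty walk from $z$ to $z'$ with largest priority $p$. Its closed walks are also even, so it has a labeling $\nu$ with values in $U(Q,\pi)$. For each shadow $h$ of a node of $\Gamma$, let $z_h$ be a node with shadow $h$ and least $\nu$.

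Define a graph $\bar\Gamma$ on these shadows. It has an arc of priority $p$ from $h$ to $h'$ whenever $\Gamma^+$ has one from $z_h$ to a configuration with shadow $h'$. By Fact 2(a), the map $h\mapsto\nu(z_h)$ is a labeling of $\bar\Gamma$. By Fact 2(b,c), $\bar\Gamma$ also has a labeling $\mu^*$ with values in $U(q,\pi)$.

Let $X^*(h)$ be the set of pairs $(h',p)$ given by the arcs of $\bar\Gamma$ that leave $h$. Imitating the winning strategy from $z_h$ shows, by Lemmas 1 and 2(a), that $h$ passes with $X^*(h)$.

The algorithm preserves $\mu\le\mu^*$ on $\bar\Gamma$. Indeed, if this inequality holds and $\mu(h)=\mu^*(h)$, then $X_\mu(h)\supseteq X^*(h)$ by Fact 2(a), so $\mu(h)$ is not increased. Hence no node of $\bar\Gamma$ receives $\top$.

Finally, along a play from $(o,x_0)$ to $(v,x)$, the integer terms of the opening weights sum to

$$(x-l_v)-(x_0-l_o). \tag{6}$$

By Lemma 2(a), imitation from $(o,x_0)$ therefore wins the opening game.

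*The controller.* Suppose the algorithm accepts, and put $R=3\delta$. The controller follows a positional winning strategy of the opening game until $r\ge R$.

From then on it plays legs. A leg starts at a position $h$ with $\mu(h)\ne\top$ and $|r-R|\le\delta$. Fix $s=1$ if $r<R$ and $s=-1$ otherwise, and monitor $y=s(R-r)$. Follow a positional winning strategy of the test for $h$, $X_\mu(h)$ and $s$ until $y<0$. At that moment $|r-R|\le\delta$ and $\mu\ne\top$, so the next leg can start.

*The windows.* Apply Lemma 2(b) to the graphs obtained by fixing these positional strategies. During the opening, it shows that (6) is at least $-(x_0-l_o)$. Thus $x\ge l_v$, while $r<4\delta$.

During a leg, it gives $\sum se\ge-\delta$. Each move subtracts $se$ from $y$, so $-\delta<y\le2\delta$ and $\delta\le r\le5\delta$. In both cases, (2) yields $l_v\le x\le u_v+5\delta=u_v+\varepsilon B$.

*The parity condition.* If the opening never ends, the sums (6) are bounded above. If a leg never ends, then $y\ge0$ bounds its sums $\sum se$ from above. In either case, the play is even by Lemma 2(b).

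Otherwise there are infinitely many legs. A leg from $h$ to $h'$ with largest priority $p$ satisfies $\mu(h)\rhd_p\mu(h')$. The legs thus form an infinite walk in a finite graph that has a labeling. By Fact 2(b), the largest priority seen infinitely often is even. □

## 4. Results

The two schemes give the following guarantees for the capacity, the balance and the running time.

**Corollary 1** (Corollary of Theorem 2). *For one resource, with an MPG oracle and within the time bound of Theorem 2, one can decide whether $B^*<\infty$. If so, one can compute a controller that starts at the given level $x_0$, satisfies the parity condition and keeps the level in $[0,(1+\varepsilon)B^*]$.*

**Proof of Corollary 1.** Let $C=\max\{1,\max_a|c_a|\}$ and $K=(n(\pi+1)+1)C$. We first show that a finite $B^*$ is at most $x_0+2K$.

Apply the construction of Theorem 2 to the windows $[0,B^*]$, without scaling and with an integer $\delta>\max\{B^*,C\}$. The relation $B=M\delta$ served only to estimate the size and the final violation. Now $H$ has the single position $(v,0)$ for each node $v$, errors equal costs, and the offset equals the level.

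Use the threshold $R=x_0+K$ in the controller. The opening stays in $[0,R+C]$. Each leg starts with $|r-R|\le C$, and Lemma 2(b) bounds the growth of $y$ by $n(\pi+1)C$. So the legs stay in $[R-K,R+K]$. The parity argument is unchanged, which proves the bound.

Now run Theorem 2 with $B=x_0+2K$. If it reports infeasibility, then $B^*=\infty$. Otherwise, bisection finds an accepted $B$ such that $B-1$ is rejected or $B=\max\{1,x_0\}$. Then $B\le B^*$, and the controller stays in $[0,(1+\varepsilon)B]$. □

Together with Proposition 2, this shows that for fixed $\pi$ and $\varepsilon\ge L^{-O(1)}$, approximating the capacity within $1+\varepsilon$ is equivalent to *MPG* under polynomial-time Turing reductions.

**Corollary 2** (Corollary of Theorem 1). *For a feasible delivery instance with one resource, let $b^*$ be the least worst-case value of $|\sum c_a|$ over feasible delivering strategies. With an MPG oracle and in time polynomial in $L$ and $1/\varepsilon$, one can compute a delivering controller with $|\sum c_a|\le b^*+\varepsilon B$ and window violations at most $\varepsilon B$.*

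**Proof of Corollary 2.** Intersect the window of $d$ with $[x_0-b,x_0+b]$, and reject $b$ if the intersection is empty. Use Theorem 1 to bisect on the integer $b\in[0,B]$. This finds an accepted $b$ such that $b=0$ or $b-1$ is rejected, so $b\le b^*$. □

The last statement is the only one that depends on the preprint [24]. That paper gives a deterministic algorithm that solves an *MPG* of binary size $L$ in $2^{O(\log^2(L+2))}$ bit operations.

**Corollary 3.** *With the algorithm of [24] in place of the oracle, the algorithms of Theorems 1 and 2 and of Corollaries 1 and 2 run in deterministic time $2^{O(\log^2(L/\varepsilon))}$, for any number of priorities.*

**Proof of Corollary 3.** Since $\pi\le2|A|$, there are $(L/\varepsilon)^{O(\log L)}$ steps and oracle calls. Each call has size polynomial in $L/\varepsilon$. □

The dependence on $1/\varepsilon$ in Theorems 1 and 2 cannot be replaced by $\log(1/\varepsilon)$ unless NP = EXPTIME. Indeed, levels are integers, so any $\varepsilon<1/B$ decides the exact problems of [5,6].

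## 5. Conclusions

For one resource, the exponential difficulty of cost-balanced routing against an adversary comes from insisting on exact limits. With a small tolerance, delivery and capacity minimization for a fixed number of priorities are as hard as mean-payoff games and no harder. Nearly optimal controllers have polynomial size for every parity condition. Under standard complexity assumptions, these conclusions fail for elementary paths and for two signed resources.

The results are theoretical, and the polynomial in Theorem 1 has a high degree. Two questions remain open. The first is whether the length guarantee of Theorem 1 can be obtained while keeping the lower limits exact. The second is whether polynomially many oracle calls suffice in Theorem 2 for an unbounded number of priorities.

## Abbreviations

| | |
|---|---|
| CBPP | Cost-Balanced Path Problem |
| RCBRP | Robust Cost-Balanced Routing Problem |
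| MPG | Mean-Payoff Game |
| CNF | Conjunctive Normal Form |
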